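# The optimal parameter exponent for a modified system of variational inequalities in q-uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the parameter $\lambda$ in the modified system of variational inequalities of Kangtunyakarn and of Song and Ceng may grow as the averaging parameter $a$ tends to $1$. The space is uniformly convex and $q$-uniformly smooth, and the second parameter $\mu$ stays in its usual range. In the worst case over such spaces, the largest admissible $\lambda$ has order
$$(1-a)^{-\min\{q-1,\,1/q\}},$$
with a logarithmic gap between our bounds only when $q$ is the golden ratio. Below a constant multiple of our lower bound, the system is solvable on bounded sets, and a viscosity method converges strongly whenever a solution exists. Above a constant multiple of the displayed order, in a single space arbitrarily close to $L_q[0,1]$, the system can be unsolvable on a bounded set, and no deterministic evaluation method converges, even weakly, on all solvable instances. In $L_q[0,1]$ itself the order is $(1-a)^{-(q-1)}$. Thus $L_q$ has the worst possible exponent exactly when $q\le(1+\sqrt5)/2$.

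**MSC:** 47H06; 47H09; 47J20; 47J25

**Keywords:** system of variational inequalities; lower bound; strong convergence; $q$-uniformly smooth Banach space; inverse-strongly accretive operator

## 1 Introduction

Variational inequalities go back to Stampacchia [1]. Coupled pairs of them were studied in Hilbert spaces by Verma [2] and Ceng *et al.* [3], and in Banach spaces by Yao *et al.* [4] and Cai and Bu [5]. In 2014, Kangtunyakarn [6] added an averaging parameter $a\in[0,1]$. In the $q$-uniformly smooth setting of Song and Ceng [7], the resulting *modified system* asks for $(x^*,y^*)\in C\times C$ such that
$$\begin{cases}\langle x^*-(I-\lambda A)(ax^*+(1-a)y^*),\,j_q(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle y^*-(I-\mu B)x^*,\,j_q(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.1}$$
Here $A$ and $B$ are $\alpha$- and $\beta$-inverse-strongly accretive. If $Q_C$ is the sunny nonexpansive retraction onto $C$, the solutions correspond to the fixed points of
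$$G=Q_C(I-\lambda A)\bigl(aI+(1-a)Q_C(I-\mu B)\bigr).$$

To solve (1.1) together with finitely many inclusions $0\in A_ix+Mx$, Song and Ceng [7] considered the iteration
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J_{r_n}\Bigl(\Bigl(I-r_n\sum_{i=1}^N\lambda_iA_i\Bigr)Gx_n+e_n\Bigr)\tag{1.2}$$
under the restrictions
$$\lambda<(q\alpha/C_q)^{1/(q-1)},\qquad \mu<(q\beta/C_q)^{1/(q-1)},\tag{1.3}$$
where $C_q$ is the smoothness constant of the space. The steps $r_n$ can be chosen by the user, but $\lambda$ is part of the problem. So (1.3) restricts which systems can be solved, and it makes no use of $a$.

In Hilbert spaces, averaging helps considerably. For mappings defined on the whole space, the composition rule of Bartz *et al.* [8, Proposition 2.5] shows that $(I-\lambda A)(aI+(1-a)S)$ is conically averaged whenever $S$ is nonexpansive and $(1-a)\lambda<2\alpha$; see also Giselsson and Moursi [9]. This is the closest earlier result known to us. Its proof rests on inner product identities.

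We determine what replaces the order $(1-a)^{-1}$ in Banach spaces. Put $q_0=(1+\sqrt5)/2$ and, for $0<t\le1$,
$$\Gamma_q(t)=\begin{cases}t^{-(q-1)},&1<q<q_0,\\ \bigl(t\log(e/t)\bigr)^{-(q-1)},&q=q_0,\\ t^{-1/q},&q_0<q\le2.\end{cases}$$
With $\mu$ as in (1.3), Theorem 3.6 allows $\lambda$ up to a constant multiple of $\Gamma_q(1-a)$ in every uniformly convex and $q$-uniformly smooth space. Theorem 3.7 shows that this order cannot be improved over that class by any deterministic evaluation method, except possibly by removing the logarithm at $q_0$. In particular, an arbitrarily small renorming of Hilbert space lowers the order from $(1-a)^{-1}$ to $(1-a)^{-1/2}$. We do not determine the best constants.

## 2 Preliminaries

All spaces are real. Throughout,
$$1<q\le2,\qquad \theta=q-1,\qquad p=q/(q-1),\qquad t=1-a.$$
In a smooth Banach space $E$, the generalized duality mapping $j_q$ is the gradient of $\|\cdot\|^q/q$. By Xu [10], $E$ is $q$-uniformly smooth if and only if, for some constant $C_q$,
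$$\|x+y\|^q\le\|x\|^q+q\langle y,j_qx\rangle+C_q\|y\|^q,\qquad x,y\in E.\tag{2.1}$$

Let $\kappa_q$ be the least such constant for $E=\mathbb R$. Then $\kappa_2=1$, and $C_q\ge\kappa_q$ in every nonzero space. In $\ell_q$-sums and Bochner spaces $L_q([0,1];X)$, the mapping $j_q$ acts pointwise. Hence these constructions preserve (2.1), and $L_q$ has constant $\kappa_q$.

**Definition 2.1** A mapping $A:C\to E$ is *$\alpha$-inverse-strongly accretive*, where $\alpha>0$, if
$$\langle Ax-Ay,j_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q,\qquad x,y\in C.$$
It is *accretive* if the left-hand side is always nonnegative.

An $\alpha$-inverse-strongly accretive mapping is $\alpha^{-1/\theta}$-Lipschitz. By (2.1), $I-\lambda A$ is nonexpansive for $0<\lambda\le(q\alpha/C_q)^{1/\theta}$.

We refer to the following assumptions as **(H)**:

- $E$ is uniformly convex and satisfies (2.1).
- $C$ is a nonempty closed convex sunny nonexpansive retract of $E$.
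- $A,B:C\to E$ are $\alpha$- and $\beta$-inverse-strongly accretive.
- $0\le a<1$, $\lambda>0$ and $0<\mu\le(q\beta/C_q)^{1/\theta}$.

The following known results will be used.

**Lemma 2.2** ([11]; [7, Lemmas 2.9 and 3.4]) *In a smooth space, a retraction $Q_C$ onto a closed convex set $C$ is sunny and nonexpansive if and only if*
$$\langle x-Q_Cx,\,j_q(z-Q_Cx)\rangle\le0,\qquad x\in E,\ z\in C.$$
*For each $x$, this inequality determines $Q_Cx$. A pair $(x^*,y^*)$ solves* (1.1) *if and only if $x^*=Gx^*$ and $y^*=Q_C(I-\mu B)x^*$.*

**Lemma 2.3** ([12, 13]) *Every nonempty closed convex subset of a smooth normed plane is a sunny nonexpansive retract of the plane.*

**Lemma 2.4** ([14]; [7, Lemmas 2.10, 2.11 and 3.3]) *Let $E$ and $C$ be as in* (H). *Let $V:C\to E$ be $\eta$-inverse-strongly accretive, and let $M$ be $m$-accretive with domain in $C$. Put $J_r=(I+rM)^{-1}$ and $T_r=J_r(I-rV)$. For $0<s\le r<(q\eta/C_q)^{1/\theta}$:*

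(i) *$T_r$ is nonexpansive and $\operatorname{Fix}(T_r)=(V+M)^{-1}0$;*

(ii) *$\|T_sx-T_rx\|\le(1-s/r)\|x-T_rx\|$ for $x\in C$;*

(iii) *if $S:C\to C$ is nonexpansive and shares a fixed point with $T_r$, then $\operatorname{Fix}(T_rS)=\operatorname{Fix}(T_r)\cap\operatorname{Fix}(S)$.*

**Lemma 2.5** ([15]) *Let $E$ and $C$ be as in* (H). *Let $U_n:C\to C$ be nonexpansive, with $\sum_n\sup_{x\in C'}\|U_{n+1}x-U_nx\|<\infty$ for every bounded $C'\subset C$. Suppose that all $U_n$ and their pointwise limit have the same nonempty fixed point set $F$. Let*
$$\alpha_n\in[0,1],\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty.\tag{2.2}$$
*Then, for $w_1\in C$, the sequence $w_{n+1}=\alpha_nw_1+(1-\alpha_n)U_nw_n$ converges strongly to $Q_Fw_1$, where $Q_F$ is the sunny nonexpansive retraction of $C$ onto $F$.*

**Lemma 2.6** ([16]) *Suppose that $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nc_n+b_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $c_n\to0$ and $\sum|b_n|<\infty$. Then $s_n\to0$.*

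**Lemma 2.7** (Lin and Sternfeld [17]) *Every noncompact closed convex subset $K$ of a Banach space has a Lipschitz self-mapping $T_0$ with $\inf_{x\in K}\|x-T_0x\|>0$.*

## 3 Main results

We first prove five lemmas. The first two lead to the sufficient condition, and the other three to the counterexamples. The first uses the classical idea of linearizing Lipschitz retractions; compare Lindenstrauss [18].

**Lemma 3.1** *Assume* (H), *and let $Y=\overline{\operatorname{span}}(C-C)$.*

(i) *There is a linear projection $P:E\to Y$ with $\|P\|\le1$ and $\langle Px,j_qw\rangle=\langle x,j_qw\rangle$ for all $x\in E$ and $w\in Y$.*

(ii) *For any $z,z'\in C$, there is a linear $\alpha$-inverse-strongly accretive $L_A:Y\to Y$ with $L_A(z-z')=P(Az-Az')$.*

*Proof* For a nonempty finite set $F\subset C$, let $c_F$ be its barycenter and put $Y_F=\operatorname{span}(F-F)$. Limits in $F$ are taken along an ultrafilter refining the order filter of inclusion. Bounded families have weak limits along ultrafilters because $E$ is reflexive.

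(i) The mappings $x\mapsto n\bigl(Q_C(c_F+x/n)-c_F\bigr)$ are nonexpansive from $E$ into $Y$ and vanish at $0$. They fix any given point of $Y_F$ for large $n$. Take pointwise weak ultralimits, first in $n$ and then in $F$. This gives a nonexpansive retraction $P:E\to Y$.

For $w\in Y$ and real $s\ne0$, comparing $Px$ with $P(-w/s)$ gives $\|w+sPx\|^q\le\|w+sx\|^q$. Differentiation at $s=0$ yields the stated identity. Since $j_q(Y)$ separates the points of $Y$, that identity makes $P$ linear.

(ii) By (i), $PA$ is $\alpha$-inverse-strongly accretive. Fix $F$ containing $z$ and $z'$. Let $\mathcal L_F$ be the set of linear maps $L:Y_F\to Y$ satisfying $\langle Lw,j_qw\rangle\ge\alpha\|Lw\|^q$. This set is convex and pointwise weakly compact, and its members have norm at most $\alpha^{-1/\theta}$.

Shrink the segment $[z',z]$ slightly towards $c_F$, so that it lies in the relative interior of $\operatorname{conv}F$. Convolve $PA$ with a smooth probability density on $Y_F$ of small support. By Jensen's inequality, the result is $\alpha$-inverse-strongly accretive near the shrunken segment. Its derivatives therefore lie in $\mathcal L_F$, and so does their mean over that segment.

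Removing the convolution and then the shrinking, we obtain by compactness an $L_F\in\mathcal L_F$ with $L_F(z-z')=P(Az-Az')$. Take the pointwise weak limit in $F$ and extend it to $Y$ by continuity. □

From now on, write
$$\varphi(x)=\frac{\|x\|^q}{qC_q},\qquad \mathcal J=\frac{j_q}{C_q},\qquad D(y,u)=\varphi(y)-\varphi(u)-\langle y-u,\mathcal Ju\rangle.$$
By convexity and (2.1), $0\le D(y,u)\le\|y-u\|^q/q$. Define
$$\Omega_q(n)=\begin{cases}n^{1/\theta},&q<q_0,\\ n^q\log(en),&q=q_0,\\ n^q,&q>q_0.\end{cases}$$
The next inequality is where the golden ratio enters.

**Lemma 3.2** *Let $Y$ satisfy* (2.1), *and let $L:Y\to Y$ be linear with $\langle Lw,\mathcal Jw\rangle\ge\|Lw\|^q$ for all $w$. There is a constant $k_q$, depending only on $q$, such that*
$$-\langle Ly,\mathcal Ju\rangle\le\frac{D(y,u)}n+k_q\,\Omega_q(n)\langle Lu,\mathcal Ju\rangle\tag{3.1}$$
*for all $u,y\in Y$ and all $n=2^m$, $m\ge1$.*

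*Proof* Put $W=I-L$. By (2.1),
$$\varphi(Ww)\le\varphi(w)-\|Lw\|^q/p.\tag{3.2}$$

First, we estimate the functionals $f_i=(W^*)^i\mathcal Ju-\mathcal Ju$. For $s\in Y$, convexity and (3.2) give
$$\varphi(u)+\langle W^i(u+s)-u,\mathcal Ju\rangle\le\varphi(W^i(u+s))\le\varphi(u+s).$$
After rearrangement,
$$\langle s,f_i\rangle-D(u+s,u)\le\langle u-W^iu,\mathcal Ju\rangle=\sum_{l=0}^{i-1}\langle Lu,\mathcal Ju+f_l\rangle.\tag{3.3}$$
The supremum of the left-hand side over $s$ is at least $\|f_i\|^p/p$.

If $\langle Lu,\mathcal Ju\rangle=0$, it follows that $f_1=-L^*\mathcal Ju=0$, and (3.1) holds. Otherwise, scale $u$ and $y$ by a common positive factor so that $\langle Lu,\mathcal Ju\rangle=1$. Then $\|Lu\|\le1$. By (3.3), the number $F_i=\max_{l\le i}\|f_l\|$ satisfies $F_i^p\le pi(1+F_i)$. Hence
$$\|f_i\|\le(2pi)^\theta,\qquad i\ge1.\tag{3.4}$$

Next, put $y_i=W^iy$, $b_i=-\langle Ly_i,\mathcal Ju\rangle$ and $d_i=\|Ly_i\|$ for $i\ge0$. By (3.2),
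$$D(y_{i+1},u)\le D(y_i,u)-b_i-d_i^q/p.$$
Summing, we obtain
$$\sum_{i<n}\bigl(b_i+d_i^q/p\bigr)\le D(y,u).\tag{3.5}$$
Since $L$ commutes with $W$, (3.4) also gives
$$b_i-b_{i+l}=\langle Ly_i,f_l\rangle\le(2pl)^\theta d_i.$$

Consequently, the means $\bar b_k=2^{-k}\sum_{i<2^k}b_i$ satisfy
$$\bar b_k-\bar b_{k+1}=2^{-k-1}\sum_{i<2^k}(b_i-b_{i+2^k})\le p\,2^{k(q-2)}\sum_{i<2^k}d_i.$$
Set
$$w_i=\sum_{0\le k<m,\ 2^k>i}2^{k(q-2)}.$$
Sum over $k<m$, and then use (3.5) and Young's inequality:
$$b_0\le\frac{D(y,u)}n+\sum_{i<n}\Bigl(pw_id_i-\frac{d_i^q}{pn}\Bigr)\le\frac{D(y,u)}n+O_q\Bigl(n^{p-1}\sum_{i<n}w_i^p\Bigr).$$

Finally, Minkowski's inequality gives
$$\Bigl(\sum_{i<n}w_i^p\Bigr)^{1/p}\le\sum_{k<m}2^{k(q-1-1/q)}.$$
There are three cases.

- If $q<q_0$, the right-hand side is bounded, and $n^{p-1}=n^{1/\theta}$.
- If $q>q_0$, its $p$th power is $O_q(n^{q-(p-1)})$.
- If $q=q_0$, then $p-1=q$ and $(q-2)p=-1$. The direct estimate $w_i=O_q((i+1)^{q-2})$ gives $\sum_{i<n}w_i^p=O_q(\log(en))$.

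In each case (3.1) follows. □

We now prepare the counterexamples. Write $s^{\langle\theta\rangle}=|s|^\theta\operatorname{sign}s$. A *profile* is a function $g:\mathbb R\to\mathbb R$, together with two numbers $\delta$ and $b$, of one of the following kinds.

**(P0)** $g(s)=s^{\langle\theta\rangle}$, $\delta=1$ and $b=1/4$.

**(P1)** Given $0<\varepsilon\le1$ and $0<\delta\le1/2$, put $b=\varepsilon$ and
$$g(s)=\varepsilon\min\{s_+,1\}^\theta+\omega(s)^{\langle\theta\rangle}.$$
Here $\omega$ is continuous and piecewise $C^1$, with $\delta\le\omega'\le1+\varepsilon$. It equals $\delta s$ for $|s|\le1/\delta$, and it is chosen so that $g(s)=s^{\langle\theta\rangle}$ for $|s|\ge R$, for some $R$.

To construct $\omega$, set $\omega(s)=s$ for $s\le-R$ and $\omega(s)=(s^\theta-\varepsilon)^{1/\theta}$ for $s\ge R$, and interpolate linearly on the two remaining intervals. All slopes outside $[-1/\delta,1/\delta]$ tend to $1$ as $R\to\infty$, so any large $R$ works.

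Every profile satisfies
$$(1+s)g(s)-bs+2\delta^\theta\ge\tfrac14\delta^\theta(1+|s|^q),\qquad s\in\mathbb R.\tag{3.6}$$
Indeed, Young's inequality gives $(1+s)s^{\langle\theta\rangle}\ge(|s|^q-1)/q\ge|s|^q/2-1$. For (P0), combine this with $s\le1+|s|^q$. For (P1), combine it with
$$(1+s)\min\{s_+,1\}^\theta\ge s,\qquad(1+s)\omega(s)^{\langle\theta\rangle}\ge\delta^\theta(1+s)s^{\langle\theta\rangle}.$$

Given a profile, put
$$\psi(s)=\int_0^sg,\qquad\zeta(s)=\psi(s)-|s|^q/q,\qquad\Theta(r,s)=|r|^q\zeta(s/r),$$
with $\Theta(0,s)=0$. For small $\rho>0$, let $X(g,\rho)$ be $\mathbb R^2$ equipped with
$$\|(r,s)\|^q=|r|^q+|s|^q+q\,\Theta(\rho r,s).\tag{3.7}$$
For (P0), this is $\ell_q^2$ for every $\rho$.

**Lemma 3.3** *Fix a profile of kind* (P1). *For small $\rho$, formula* (3.7) *defines a smooth, strictly convex norm. As $\rho\to0$, its ratio to the $\ell_q^2$ norm tends uniformly to $1$, and it satisfies* (2.1) *with a constant at most $\kappa'+o(1)$, where $\kappa'=\varepsilon+(1+\varepsilon)\kappa_q$.*

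*Proof* The function $\zeta'$ is $\theta$-Hölder and compactly supported. In particular $\zeta$ is bounded, which gives the assertion about the ratio. Near the points $(0,\pm1)$, the function $\Theta$ is a constant multiple of $|r|^q$ on each side of $r=0$. Thus $\nabla\Theta$ is $\theta$-Hölder on the unit circle. Being homogeneous of degree $\theta$, it is $\theta$-Hölder on $\mathbb R^2$.

We check convexity. We have $\|(1,\rho w)\|=(1+q\rho^q\psi(w))^{1/q}$. The derivative of this function is locally absolutely continuous, and its second derivative has the sign of
$$(1+q\rho^q\psi)g'-\theta\rho^qg^2.$$
On $[-R,R]$, $g'$ is bounded below by a positive constant. Outside that interval, the expression equals $\theta|w|^{q-2}(1+q\rho^q\zeta(w))$. It is therefore positive almost everywhere for small $\rho$.

By homogeneity and evenness, $\|\cdot\|$ is convex on each of the half-planes $r>0$ and $r<0$. It is $C^1$ away from $0$, so it is convex on the plane. The strict positivity above excludes segments in the unit sphere.

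It remains to estimate the smoothness constant. The function $\min\{s_+,1\}^\theta$ has $\theta$-Hölder constant $1$. Also, $\omega(s+x)$ lies between $\omega(s)$ and $\omega(s)+(1+\varepsilon)x$. Integrating and using (2.1) on $\mathbb R$, we obtain
$$\psi(s+d)-\psi(s)-g(s)d\le\kappa'|d|^q/q.$$

By scaling, $\Xi(r,s)=|s|^q/q+\Theta(r,s)$ satisfies the same estimate in its second variable, for each fixed $r$. Changing the two variables successively and using the Hölder continuity of $\nabla\Xi$ gives
$$\Xi(r+e,s+d)-\Xi(r,s)-\nabla\Xi(r,s)\cdot(e,d)\le\frac{\kappa'}q|d|^q+O\bigl(|e|(|e|+|d|)^\theta\bigr).$$
Now $\|(r,s)\|^q/q=|r|^q/q+\Xi(\rho r,s)$. Its first-order remainder for an increment $(e,d)$ is therefore at most $(\kappa'+O(\rho))(|e|^q+|d|^q)/q$. The comparison of the two norms finishes the proof. □

**Lemma 3.4** *Fix a profile and $h>0$. For all sufficiently small $\rho$, the plane $X=X(g,\rho)$ contains linearly independent vectors $u,y$ with*
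$$\|u\|=1,\qquad\langle u-y,j_qy\rangle=0,\tag{3.8}$$
*and with the following property. Whenever $t\in(0,1]$ and $\alpha,\lambda>0$ satisfy*
$$t\ge\frac{8\delta^\theta}{bh},\qquad\lambda\ge(30\alpha)^{1/\theta}\,\frac{8g(h)}{b\delta},\tag{3.9}$$
*there is an invertible linear $2\alpha$-inverse-strongly accretive $A_0:X\to X$ such that*
$$\langle v-\lambda A_0v-u,\,j_qu\rangle=0,\qquad\text{where }v=(1-t)u+ty.\tag{3.10}$$

*Proof* Differentiating (3.7), we obtain
$$j_q(1,\rho w)=\bigl(1+\rho^q(q\zeta(w)-w\zeta'(w)),\ \rho^\theta g(w)\bigr).\tag{3.11}$$
The first coordinate is $1+O(\rho^q)$, uniformly in $w$.

For $2\delta^\theta\le c\le bh$, define
$$L_c(r,s)=\delta\,(\rho^qcr-\rho^\theta bs,\ \rho r+s).$$
Its determinant is $\delta^2\rho^q(c+b)>0$. At $x=(1,\rho w)$, formulas (3.6) and (3.11) give
$$\begin{aligned}\langle L_cx,j_qx\rangle&=\delta\rho^q\bigl[(1+w)g(w)-bw+c+O(\rho^q)(1+|w|)\bigr]\\&\ge\tfrac15\delta^q\rho^q(1+|w|^q),\\ \|L_cx\|^q&\le3\delta^q\rho^q(1+|w|^q).\end{aligned}$$
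Both estimates hold for small $\rho$, uniformly in $c$ and $w$. By homogeneity and continuity, $L_c$ is $\frac1{15}$-inverse-strongly accretive. Hence $A_0=(30\alpha)^{-1/\theta}L_c$ is $2\alpha$-inverse-strongly accretive.

Take $u=(1,0)$, so that $\|u\|=1$ and $j_qu=(1,0)$. Take $y=y_0(1,\rho h)$, with $y_0>0$ determined by (3.8). If $j_1$ is the first coordinate of $j_q(1,\rho h)$, then $y_0=j_1/(j_1+\rho^qhg(h))$. For small $\rho$,
$$y_0\ge\tfrac12,\qquad0<1-y_0\le2\rho^qhg(h).$$
None of the restrictions on $\rho$ involves $t$, $\alpha$ or $\lambda$.

Put $\ell=\lambda(30\alpha)^{-1/\theta}$. Equation (3.10) is equivalent to
$$c=\frac t{1-t+ty_0}\Bigl(bhy_0-\frac{1-y_0}{\ell\delta\rho^q}\Bigr).$$
This number is at most $bh$. By (3.9), it is at least $t(bh/2-bh/4)\ge2\delta^\theta$. It is therefore an allowed value of $c$. □

The next lemma turns this planar configuration into an arbitrary Lipschitz fixed point problem on
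$$K=\{\xi\in L_q[0,1]:0\le\xi\le1\}.$$

**Lemma 3.5** *Let $X,u,y,v,A_0$ be as in Lemma* 3.4, *let $a=1-t$, and put*
$$C=\{x\in L_q([0,1];X):x\in\operatorname{conv}\{0,u,y\}\text{ a.e.}\}.$$
*Then $C$ is a bounded closed convex sunny nonexpansive retract. Given $\mu,k>0$, there are a constant mapping $B$, a number $\sigma\in(0,1)$ and a mapping $\pi:C\to K$ with the following property. Each $k$-Lipschitz $T:K\to K$ determines an $\alpha$-inverse-strongly accretive mapping $A$ on $C$ for which*
$$G(C)\subset Ku,\qquad G(\xi u)=\bigl((1-\sigma)\xi+\sigma T\xi\bigr)u\quad(\xi\in K).\tag{3.12}$$
*The value $Ax$ depends on $T$ only through $T\pi x$.*

*Proof* Let $\Delta=\operatorname{conv}\{0,u,y\}$. By Lemmas 2.2 and 2.3, applying $Q_\Delta$ pointwise gives $Q_C$. For $e\in X\setminus\{0\}$, put $\pi_ez=\langle z,j_qe\rangle/\|e\|^q$. Let $[s]$ denote the truncation of $s$ to $[0,1]$.

For $e\in\{u,y\}$, choose $n_e\ne0$ with $\langle n_e,j_qe\rangle=0$, on the side of $\mathbb Re$ opposite to $\Delta$. We claim that, uniformly for $z$ in any bounded subset of $X$,
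$$Q_\Delta(z+Rn_e)=[\pi_ez]\,e\qquad\text{for all large }R.\tag{3.13}$$

Write $z+Rn_e=se+R'n_e$. Here $s=\pi_ez$ is bounded and $R'\to\infty$ uniformly. Strict monotonicity of $j_q$, applied to $w=s'e-r'n_e$ and $s'e$, shows that $\langle n_e,j_qw\rangle<0$ whenever $r'>0$. For $0\le s\le1$, Lemma 2.2 now gives (3.13).

For $s<0$, we need $\langle se+R'n_e,j_qw\rangle\le0$ for all unit vectors $w$ in the cone generated by $\Delta$. Near $e/\|e\|$, both terms are nonpositive. On the remaining compact set, $\langle n_e,j_qw\rangle$ is bounded above by a negative constant, so a large $R'$ suffices. For $s>1$, use the same argument with $(s-1)e+R'n_e$, the cone generated by $\Delta-e$, and the direction $-e$. This proves (3.13).

Define, pointwise,
$$\pi x=[\pi_vx],\qquad Bx=-\frac R\mu n_y,\qquad Ax=A_0x-\frac R\lambda n_u+\frac\sigma\lambda(\pi x-T\pi x)u.$$
The pointwise operator $A_0$ is invertible and $2\alpha$-inverse-strongly accretive on $L_q([0,1];X)$. The last term of $A$ has Lipschitz constant $O(\sigma)$, uniformly in $T$. Thus, for $d=x-x'$,
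$$\langle Ax-Ax',j_qd\rangle\ge(2\alpha-O(\sigma))\|A_0d\|^q,\qquad\|Ax-Ax'\|\le(1+O(\sigma))\|A_0d\|.$$
So $A$ is $\alpha$-inverse-strongly accretive for a small $\sigma$ independent of $T$ and $R$.

Since $|\pi x-T\pi x|\le1$ pointwise, one value of $R$ makes (3.13) applicable to both retractions in $G$, for every $T$. Hence $G(C)\subset Ku$.

For $x=\xi u$, (3.8) gives $Q_C(x-\mu Bx)=\xi y$. The point at which $A$ is evaluated is then $\xi v$, and $\pi(\xi v)=\xi$. By (3.10), $Gx=[\xi-\sigma(\xi-T\xi)]u$. The function in brackets already belongs to $K$, which proves (3.12). □

We can now state the sufficient condition. Put
$$S=Q_C(I-\mu B),\qquad\Phi=I-(I-\lambda A)(aI+tS),\qquad\gamma=\frac1{4+2\lambda\alpha^{-1/\theta}}.$$
For $x\in C$, define
$$H_0x=x,\qquad H_{n+1}x=Q_C(x-\gamma\Phi H_nx).$$
Computing $H_nx$ takes finitely many evaluations of $A$, $B$ and $Q_C$.

**Theorem 3.6** *There is $c_q>0$, depending only on $q$, with the following property. Assume* (H) *and*
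$$\lambda\le c_q\,(\alpha/C_q)^{1/(q-1)}\,\Gamma_q(1-a).\tag{3.14}$$

(i) *The mapping $\Phi$ is accretive. The set $\operatorname{Fix}(G)$ is closed and convex, and it is nonempty if $C$ is bounded.*

(ii) *Let $M$ be $m$-accretive with domain in $C$, and let $A_1,\dots,A_N:C\to E$ be $\eta$-inverse-strongly accretive, where $N\ge0$. Suppose that*
$$F=\operatorname{Fix}(G)\cap\bigcap_{i=1}^N(A_i+M)^{-1}0\ne\emptyset.$$
*Let $f:C\to C$ be a strict contraction, and let $\{\alpha_n\}$ satisfy* (2.2). *Let $\{r_n\}$ lie in a compact subset of $(0,(q\eta/C_q)^{1/\theta})$, with $\sum|r_{n+1}-r_n|<\infty$. Put $T_n^i=J_{r_n}(I-r_nA_i)$. Suppose that $\{x_n\}\subset C$ satisfies*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_n^N\cdots T_n^1H_nx_n+e_n,\qquad\sum\|e_n\|<\infty.\tag{3.15}$$
*Then $\{x_n\}$ converges strongly to the unique $\hat x\in F$ such that $\langle f(\hat x)-\hat x,j_q(z-\hat x)\rangle\le0$ for all $z\in F$.*

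*Proof* First, we prove that $\Phi$ is accretive. Put $\ell=\lambda(C_q/\alpha)^{1/\theta}$. If $\ell\le1$, then $I-\Phi$ is nonexpansive, which suffices.

Otherwise, choose $n=2^m$ with $\ell\le n<2\ell$. If $2c_q\le1$, then $n\le2c_q\Gamma_q(t)\le1/t$. In each of the three cases, this gives $t\,\Omega_q(n)\le2c_q$. Since $\Omega_q(n)\ge1$, the choice $c_q=1/(2+2k_q)$ ensures that
$$t\bigl(1+k_q\Omega_q(n)\bigr)\le1.\tag{3.16}$$

Let $x,x'\in C$, and put $u=x-x'$ and $y=Sx-Sx'$. Apply Lemma 3.1 to $z=ax+tSx$ and $z'=ax'+tSx'$. The operator $L=(\alpha/C_q)^{1/\theta}L_A$ satisfies the hypothesis of Lemma 3.2. By (3.1) and (3.16),
$$\langle L(au+ty),\mathcal Ju\rangle\ge-\frac tnD(y,u).$$
Since $\ell\le n$ and $S$ is nonexpansive,
$$\begin{aligned}\langle\Phi x-\Phi x',\mathcal Ju\rangle&=t\langle u-y,\mathcal Ju\rangle+\ell\langle L(au+ty),\mathcal Ju\rangle\\&\ge t\bigl(\langle u-y,\mathcal Ju\rangle-D(y,u)\bigr)\\&=t\bigl(\varphi(u)-\varphi(y)\bigr)\ge0.\end{aligned}$$

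Next, we make the standard passage to a resolvent. For fixed $x\in C$, the mapping $z\mapsto Q_C(x-\gamma\Phi z)$ is a $\frac12$-contraction of $C$. Its fixed point $Hx$ satisfies
$$\|H_nx-Hx\|\le2^{-n}\|x-Hx\|.\tag{3.17}$$
By Lemma 2.2 and the accretivity of $\Phi$,
$$\|Hx-Hx'\|^q\le\langle x-x'-\gamma(\Phi Hx-\Phi Hx'),\,j_q(Hx-Hx')\rangle\le\|x-x'\|\,\|Hx-Hx'\|^\theta.$$
So $H$ is nonexpansive.

Both $x=Hx$ and $x=Gx$ are equivalent to $\langle\Phi x,j_q(z-x)\rangle\ge0$ for all $z\in C$. Hence $\operatorname{Fix}(H)=\operatorname{Fix}(G)$. Strict convexity and Browder's fixed point theorem [19] now give (i).

Finally, we prove (ii) by comparison with a Halpern sequence, as in Suzuki [20]. Repeated use of Lemma 2.4 shows that $U_n=T_n^N\cdots T_n^1H$ satisfies the hypotheses of Lemma 2.5, with fixed point set $F$. Let $\hat x$ be the fixed point of the contraction $Q_Ff$. This is the point described in the theorem. The sequence
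$$w_1=f(\hat x),\qquad w_{n+1}=\alpha_nf(\hat x)+(1-\alpha_n)U_nw_n$$
converges to $\hat x$.

Let $k<1$ be a Lipschitz constant of $f$. By (3.17), $\|H_nx_n-Hx_n\|\le2^{1-n}\|x_n-\hat x\|$. Therefore the numbers
$$R_n=\max\{\|x_n-\hat x\|,\ \|f(\hat x)-\hat x\|/(1-k)\}$$
satisfy $R_{n+1}\le(1+2^{1-n})R_n+\|e_n\|$, and so they are bounded. Moreover,
$$\|x_{n+1}-w_{n+1}\|\le\bigl(1-(1-k)\alpha_n\bigr)\|x_n-w_n\|+k\alpha_n\|w_n-\hat x\|+2^{1-n}R_n+\|e_n\|.$$
Lemma 2.6 gives $\|x_n-w_n\|\to0$. □

For the converse, a *deterministic evaluation method* is a rule that knows all the data except $A$. At step $n$ it evaluates $A$ at one point of $C$, chosen from the earlier answers, and then outputs a point $x_n\in E$. Its other computations are unrestricted. By repeating outputs, we can put any deterministic iteration with finitely many evaluations per step into this form. This includes (3.15) with $N=0$ and $e_n=0$.

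**Theorem 3.7** *Let $1<q\le2$, $\kappa>\kappa_q$ and $d>1$. There are a constant $c'=c'(q,\kappa)$ and a uniformly convex space $E$ with the following properties. The space satisfies* (2.1) *with $C_q=\kappa$, and its Banach–Mazur distance from $L_q[0,1]$ is less than $d$. Whenever $0\le a<1$, $\alpha,\mu>0$ and*
$$\lambda\ge c'\,\alpha^{1/(q-1)}(1-a)^{-\min\{q-1,\,1/q\}},\tag{3.18}$$
*there are a bounded closed convex sunny nonexpansive retract $C\subset E$ and a constant mapping $B$ such that:*

(i) *for some $\alpha$-inverse-strongly accretive $A$, we have $\inf_{x\in C}\|x-Gx\|>0$, so that* (1.1) *has no solution;*

(ii) *for every deterministic evaluation method, there is an $\alpha$-inverse-strongly accretive $A$ for which* (1.1) *has a solution, but $\{x_n\}$ does not converge weakly to a point of $\operatorname{Fix}(G)$.*

*Conclusions* (i) *and* (ii) *also hold in $L_q[0,1]$ itself, with a constant depending only on $q$, if the minimum in* (3.18) *is replaced by $q-1$.*

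A constant mapping is $\beta$-inverse-strongly accretive for every $\beta$, so these examples satisfy (H).

*Proof* First, we construct $E$. Choose $\varepsilon\in(0,1]$ with $\varepsilon+(1+\varepsilon)\kappa_q<\kappa$. Let $X_1=\ell_q^2$. For $n\ge2$, let $X_n=X(g_n,\rho_n)$, where $g_n$ is a profile of kind (P1) with $\delta=1/n$.

Choose $\rho_n$ so small that $X_n$ satisfies (2.1) with constant $\kappa$ and Lemma 3.4 applies with $h=n$. By Lemma 3.3, we may also require the ratios of these norms to the $\ell_q^2$ norm to lie in $[d^{-1/3},d^{1/3}]$ and to tend uniformly to $1$. Set
$$E=\Bigl(\bigoplus_{n\ge1}L_q([0,1];X_n)\Bigr)_{\ell_q}.$$
This space has the stated smoothness constant and distance from $L_q[0,1]$.

Each $X_n$ is uniformly convex, and their norms converge to a uniformly convex norm. Thus they have a common positive modulus of convexity. By Day's theorem [21], all their finite $\ell_q$-sums, with repetitions allowed, also have a common positive modulus. Approximation by simple functions shows that $E$ is uniformly convex.

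Next, we meet (3.9) in two ways.

- In $X_1$, use (P0) and $h=32/t$. Then (3.9) holds when $\lambda\ge32(30\alpha)^{1/\theta}(32/t)^{\theta}$.
- In $X_n$ with $n=\lceil(8/(\varepsilon t))^{1/q}\rceil$, we have $g_n(n)=1+\varepsilon\le2$. Then (3.9) holds when $\lambda\ge16(30\alpha)^{1/\theta}n/\varepsilon$, and $n\le2(8/(\varepsilon t))^{1/q}$.

For a suitable $c'$, condition (3.18) implies at least one of these. Apply Lemma 3.5 in the corresponding summand. By Lemma 2.2, the coordinate projection followed by $Q_C$ is a sunny nonexpansive retraction of $E$ onto $C$. The first alternative takes place in $L_q([0,1];\ell_q^2)$, which is isometric to $L_q[0,1]$. It therefore also gives the last assertion of the theorem.

Let $T_0:K\to K$ be given by Lemma 2.7. For a $28$-Lipschitz function $w:K\to[0,1]$, put
$$T_w\xi=(1-w(\xi))\xi+w(\xi)T_0\xi.$$
These mappings have a common Lipschitz constant, so the same $B$, $\sigma$ and $\pi$ serve for all of them. By (3.12),
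$$\operatorname{Fix}(G)=\{\xi u:w(\xi)=0\}.\tag{3.19}$$
For $w\equiv1$, (3.12) bounds $\|Gx-G^2x\|$ away from zero on $C$. Since $G$ is Lipschitz, (i) follows.

Finally, we prove (ii) with a resisting oracle, a technique of Nemirovski and Yudin [22]. Let $\epsilon_1,\epsilon_2,\dots$ be the Rademacher functions. Their mutual distances in $L_q$ are at least $1$. A *chain* is a finite or infinite sequence
$$\xi_k=\xi_{k-1}+8^{-k}\epsilon_{m_k},\qquad k\ge1,$$
starting from one of the constants $\xi_0=1/4$ and $\xi_0=3/4$. Its terms lie in $K$ and have the same integral as $\xi_0$.

To the term $\xi_k$, $k\ge1$, attach the $4$-Lipschitz bump
$$\chi_k(\xi)=\min\bigl\{8^{-k},\ (2\cdot8^{-k}-4\|\xi-\xi_k\|)_+\bigr\}.$$
It equals $8^{-k}$ within distance $8^{-k}/4$ of $\xi_k$, and it vanishes at distance at least $8^{-k}/2$. The support of $\chi_{k+1}$ lies within distance $3\cdot8^{-k}/16$ of $\xi_k$.

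Take one chain from each starting point, and let $w$ be $1$ minus $7$ times the sum of all their bumps. The two chains have disjoint supports, and the shells on which the different bumps vary are disjoint. Hence $w$ is $28$-Lipschitz, with values in $[0,1]$. Its zeros are exactly the limits of those chains that are infinite.

Start with both chains of length zero, and answer each query using the current $w$. Choose $x^\sharp\in E^*$ with $x^\sharp(\xi u)=\int_0^1\xi$. After the output $x_n$, extend the chain from $1/4$ by one term if $x^\sharp(x_n)\ge1/2$. Otherwise extend the chain from $3/4$.

The open balls of radius $8^{-k}/2$ about the infinitely many possible next terms are disjoint. We can therefore choose the new term so that its bump vanishes at $\pi z$ for every point $z$ queried so far. All answers then agree with the operator $A$ defined by the final function $w$.

At least one chain is infinite, so (1.1) is solvable by (3.19). Suppose that $x_n\rightharpoonup\xi u\in\operatorname{Fix}(G)$. If $\xi$ is the limit of the chain from $1/4$, then $x^\sharp(x_n)\to1/4$. That chain is then extended only finitely often, a contradiction. The same argument applies to the chain from $3/4$. □

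**Remark 3.8** For $a$ close to $1$, Theorem 3.6 enlarges the range (1.3) used in [7] by an unbounded factor. Theorem 3.7 shows that the remaining restriction belongs to problem (1.1) itself, since it applies to existence and to all deterministic evaluation methods.

For a space $E$ with a given constant $C_q$, let $\Lambda(E,a)$ be the supremum of the numbers $\ell$ such that (1.1) is solvable whenever (H) holds, $C$ is bounded and $\lambda\le\ell\alpha^{1/(q-1)}$. The two theorems give the following result.

**Corollary 3.9** *Let $1<q\le2$ and $\kappa>\kappa_q$. There are $c,c'>0$, depending only on $q$ and $\kappa$, such that*
$$c\,\Gamma_q(1-a)\le\inf_E\Lambda(E,a)\le c'(1-a)^{-\min\{q-1,\,1/q\}},\qquad0\le a<1.$$
*The infimum is over all uniformly convex spaces satisfying* (2.1) *with $C_q=\kappa$. The two bounds have the same order for $q\ne q_0$. For $q=q_0$, their orders differ by the factor $(\log(e/(1-a)))^{q-1}$.*

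## 4 Applications

We now compare the worst case with the classical spaces.

**Theorem 4.1** *Let $1<q\le2$, and let $E$ be an $L_q$ space with its usual norm. Then Theorem* 3.6 *holds with $(1-a)^{-(q-1)}$ in place of $\Gamma_q(1-a)$, for a possibly different $c_q$. Consequently, with $C_q=\kappa_q$ and implied constants depending only on $q$,*
$$\Lambda(L_q[0,1],a)\asymp(1-a)^{-(q-1)}.$$

*Proof* It suffices to prove (3.1) with $n^{1/\theta}$ in place of $\Omega_q(n)$, on the subspace $Y$ of Lemma 3.1. For $f\in E^*=L_p$, put
$$D^*(f)=\sup_{s\in E}\bigl(\langle s,f\rangle-D(u+s,u)\bigr).$$
Up to a positive constant factor, $D^*(f)$ is the integral of the first-order remainder of $|\cdot|^p$ at $\mathcal Ju$ with increment $f$.

For real $x$ and $z$, that remainder is
$$p(p-1)z^2\int_0^1(1-s)|x+sz|^{p-2}\,ds.$$
Since $p\ge2$, homogeneity and compactness show that it is comparable to $z^2(|x|+|z|)^{p-2}$. Hence $D^*(nf)\le k_qn^pD^*(f)$ for all $n\ge1$, with $k_q$ depending only on $q$.

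Take $f=f_1\circ P$, with $f_1$ as in the proof of Lemma 3.2. Lemma 3.1 gives $D(u+Ps,u)\le D(u+s,u)$. Thus (3.3) with $i=1$ yields $D^*(f)\le\langle Lu,\mathcal Ju\rangle$. It follows that
$$-\langle Ly,\mathcal Ju\rangle\le\langle y-u,f\rangle\le\frac{D(y,u)+D^*(nf)}n\le\frac{D(y,u)}n+k_qn^{1/\theta}\langle Lu,\mathcal Ju\rangle.$$
The proof of Theorem 3.6 now applies. The upper bound on $\Lambda$ is the last assertion of Theorem 3.7. □

Thus $L_q[0,1]$ has the worst possible exponent exactly when $q-1\le1/q$, that is, when $q\le q_0$. The case $q=2$ of Theorems 3.6, 3.7 and 4.1 reads as follows.

**Theorem 4.2** *The separable infinite-dimensional Hilbert space $\mathcal H$ satisfies $\Lambda(\mathcal H,a)\asymp(1-a)^{-1}$. For every $\varepsilon>0$, it has a uniformly convex renorming $E$, with distortion less than $1+\varepsilon$ and $C_2=1+\varepsilon$, such that*
$$\Lambda(E,a)\asymp(1-a)^{-1/2},$$
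*with implied constants depending on $\varepsilon$.*

## 5 Examples

Iteration (3.15) differs from (1.2) in two main respects: it replaces $G$ by $H_n$, and it composes the forward–backward mappings instead of averaging the $A_i$. The following examples explain both changes.

**Example 5.1** Let $E=C=\mathbb R$, $q=2$, $A=I$ and $B=M=A_i=f=0$. With $e_n=0$ and $\alpha_n=1/(n+1)$, iteration (1.2) becomes
$$x_{n+1}=(1-\alpha_n)(1-\lambda)x_n.$$
If $\lambda>2$ and $x_1\ne0$, it diverges for every $a$. So (1.2) itself cannot reach the range (3.14) when $a$ is close to $1$.

**Example 5.2** Let $E=C=\mathbb R^2$ be Euclidean. Define a maximal monotone operator $M$ by
$$M^{-1}(z_1,z_2)=(-z_2,z_1)+N_\Pi(z_1,z_2),$$
where $N_\Pi$ is the normal cone of $\Pi=\{z_2\ge0\}$. Let $A_1\equiv(1,0)$ and $A_2\equiv(-1,0)$. Then
$$(A_1+M)^{-1}0\cap(A_2+M)^{-1}0=\{0\}\times(-\infty,-1],$$
whereas
$$\bigl(\tfrac12A_1+\tfrac12A_2+M\bigr)^{-1}0=\{0\}\times(-\infty,0].$$

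With equal weights, $A=B=f=0$ and $x_1=e_n=0$, iteration (1.2) stays at the origin, which is not a common solution. Thus the identity in [7, Lemma 3.1], and with it the common-solution conclusion of [7, Theorem 3.6], can fail for multivalued $M$ even when a common solution exists. Neither statement was used above. Ha *et al.* [23] gave related counterexamples for combinations of equilibrium problems.

## References

1. Stampacchia, G: Formes bilinéaires coercitives sur les ensembles convexes. C. R. Acad. Sci. Paris **258**, 4413-4416 (1964)
2. Verma, RU: On a new system of nonlinear variational inequalities and associated iterative algorithms. Math. Sci. Res. Hot-Line **3**, 65-68 (1999)
3. Ceng, LC, Wang, C, Yao, JC: Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. Math. Methods Oper. Res. **67**, 375-390 (2008)
4. Yao, Y, Noor, MA, Noor, KI, Liou, YC, Yaqoob, H: Modified extragradient methods for a system of variational inequalities in Banach spaces. Acta Appl. Math. **110**, 1211-1224 (2010)
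5. Cai, G, Bu, S: Modified extragradient methods for variational inequality problems and fixed point problems for an infinite family of nonexpansive mappings in Banach spaces. J. Glob. Optim. **55**, 437-457 (2013)
6. Kangtunyakarn, A: The modification of system of variational inequalities for fixed point theory in Banach spaces. Fixed Point Theory Appl. **2014**, Article ID 123 (2014)
7. Song, Y, Ceng, L: Strong convergence of a general iterative algorithm for a finite family of accretive operators in Banach spaces. Fixed Point Theory Appl. **2015**, Article ID 90 (2015)
8. Bartz, S, Dao, MN, Phan, HM: Conical averagedness and convergence analysis of fixed point algorithms. arXiv:1910.14185
9. Giselsson, P, Moursi, WM: On compositions of special cases of Lipschitz continuous operators. arXiv:1912.13165
10. Xu, HK: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127-1138 (1991)
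11. Reich, S: Asymptotic behavior of contractions in Banach spaces. J. Math. Anal. Appl. **44**, 57-70 (1973)
12. Karlovitz, LA: The construction and application of contractive retractions in 2-dimensional normed linear spaces. Indiana Univ. Math. J. **22**, 473-481 (1972)
13. Reich, S: Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. **75**, 287-292 (1980)
14. López, G, Martín-Márquez, V, Wang, F, Xu, HK: Forward-backward splitting methods for accretive operators in Banach spaces. Abstr. Appl. Anal. **2012**, Article ID 109236 (2012)
15. Aoyama, K, Kimura, Y, Takahashi, W, Toyoda, M: Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space. Nonlinear Anal. **67**, 2350-2360 (2007)
16. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
17. Lin, PK, Sternfeld, Y: Convex sets with the Lipschitz fixed point property are compact. Proc. Am. Math. Soc. **93**, 633-639 (1985)
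18. Lindenstrauss, J: On nonlinear projections in Banach spaces. Mich. Math. J. **11**, 263-287 (1964)
19. Browder, FE: Nonexpansive nonlinear operators in a Banach space. Proc. Natl. Acad. Sci. USA **54**, 1041-1044 (1965)
20. Suzuki, T: Moudafi's viscosity approximations with Meir-Keeler contractions. J. Math. Anal. Appl. **325**, 342-352 (2007)
21. Day, MM: Some more uniformly convex spaces. Bull. Am. Math. Soc. **47**, 504-507 (1941)
22. Nemirovski, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
23. Ha, NTT, Thanh, TTH, Hai, NN, Manh, HD, Dinh, BV: A note on the combination of equilibrium problems. arXiv:1904.06013
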